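# Correlation, Block Length and Error for Symmetrizable Arbitrarily Varying Quantum Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** How long must a code be if it is protected against a jammer by a weakly correlated source instead of common randomness? Boche and Nötzel left this trade-off open for arbitrarily varying quantum channels (AVQCs). We prove a lower bound on the error of message transmission and give an example showing that the bound is nearly optimal.

The bound holds for the symmetrizable measure-and-prepare AVQCs that they introduced, which include all finite symmetrizable classical and classical-quantum channels. Above an explicit critical rate, the error exponent is at most a single-letter function of the source, the number of samples per channel use and the unused input rate. On the channel that outputs the unordered pair of the sender's and the jammer's letter, the same function is achievable after a loss of one bit in the unused rate.

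With unlimited samples the function is linear. Its slope is $\gamma^2/(2-\gamma^2)$ for uniform bits with correlation $\gamma$, and for other sources it can be smaller than the strong data processing constant by an arbitrarily large factor.

A second bound, in terms of the latter constant, holds for every finite symmetrizable AVQC. It follows that for weakly correlated bits and any positive rate below the random capacity, the block length needed for error $\lambda\to0$ is of order $\gamma^{-2}\log(1/\lambda)$.

## 1 Introduction

Two resources that give the same capacity can differ greatly in the delay they impose. This work measures that difference for common randomness and correlation in communication under jamming.

In an AVQC, a jammer selects one channel from a known finite set at each use. He knows the code, but not the message or any random data of the legitimate parties. If the AVQC is symmetrizable, he can imitate a second sender, and no message can be sent reliably without assistance [2, 7, 8]. Common randomness removes this obstacle. Boche and Nötzel gave a symmetrizable AVQC with positive random capacity. They also showed that below that capacity, error $\lambda$ is reached with $O(1/\lambda)$ values of common randomness and block length $O(\log(1/\lambda))$ [1, Theorems 2 and 6].

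For the capacity, much less than common randomness is enough. It suffices that sender and receiver observe the two halves of any memoryless source $(X,Y)$ with $I(X;Y)>0$. This is due to Ahlswede and Cai [3] for classical channels and to Boche and Nötzel [4] for AVQCs. Later work treats informed jammers [5] and bosonic channels [6]. These are capacity theorems, and they do not separate strong sources from weak ones. The introduction of [1] asks for the exact trade-off between error, block length and the amount of correlation. We know of no earlier lower bound on the block length that depends on the strength of the source.

Such a bound exists for the following reason. Under a symmetrizing attack the receiver faces two plausible transmissions, and only his source samples can tell him which one is genuine. The sender must therefore spend channel input on a description of her samples, which we call a *tag*. Further samples give her a wider choice of tags, but they do not let her send a longer one.

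We show that the quality of a tag $U$ is measured by the operator norm of the matrix $(\sqrt{P_{UY}(u,y)})$. This norm gives a lower bound on the error for the class of AVQCs introduced in [1] (Theorem 1), and an upper bound for all finite AVQCs (Theorem 2). We find its optimal exponent in single-letter form (Theorem 3).

For the $d$-letter version of the example in [1], the bounds meet above a critical rate, up to one bit of rate. For instance, take unlimited samples of uniform bits with correlation $\gamma$, and a rate $\frac{\gamma^2}{2}\log d<R<\log d-1$. The least block length $L$ for error $\lambda\to0$ then satisfies

$$
\frac{2-\gamma^2}{\gamma^2(\log d-R)}-o(1)\le\frac{L}{\log(1/\lambda)}\le\frac{2-\gamma^2}{\gamma^2(\log d-1-R)}+o(1).
$$

Theorem 4 gives a bound with a weaker source constant for every finite symmetrizable AVQC. Thus the logarithmic scaling law of [1] extends to correlation, but its constant must diverge as the source becomes weak.

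Several ideas come from elsewhere.

- Resolving a short list by authentication appears in [10], and our derandomization is in the spirit of [9].
- The logarithm of the norm above is, up to a factor $-2$, the Lapidoth–Pfister information of order $1/2$ [14]. We measure the size of a tag by maximal leakage [16].
- Our single-letter formula and its converse follow the pattern found by Graczyk, Lapidoth, Merhav and Pfister for guessing with compressed side information [15].
- Hypercontractive lower bounds, and tags that point to an unusual sample, are known from work on imperfectly shared randomness and correlation estimation [11, 12, 13].

## 2 Notation

All sets of letters are finite and all Hilbert spaces are finite dimensional. We write $\mathcal S(\mathcal H)$ for the states on $\mathcal H$, $\mathfrak P(\mathbf X)$ for the distributions on $\mathbf X$, and $[N]=\{1,\dots,N\}$. The symbol $\|\cdot\|$ is the operator norm, $\log$ has base two, and $\ln$ is the natural logarithm.

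A *source* is a distribution $P(x,y)=P_X(x)W(y|x)$ on $\mathbf X\times\mathbf Y$ with strictly positive marginals and $|\mathbf X|\ge2$. The *binary source with correlation* $\gamma\in(0,1]$ has uniform marginals on $\{\pm1\}$ and $\mathbb E[XY]=\gamma$. For a classical channel $V$, the output distribution under the input distribution $Q$ is $QV$, and

$$
D(V\|W|Q)=\sum_xQ(x)D\big(V(\cdot|x)\,\|\,W(\cdot|x)\big).
$$

We use the standard estimates for type classes [21, Chapter 2].

For a nonnegative matrix $\mu$, let $\sqrt\mu$ be its entrywise square root, and set

$$
\beta(\mu):=\|\sqrt\mu\|^2 .
$$

The function $\beta$ is monotone in the entries and multiplicative under tensor products, and $\sqrt\beta$ is subadditive.

## 3 Definitions

Throughout, $\mathfrak I=\{\mathcal N_s\}_{s\in\mathbf S}$ is a finite AVQC with input space $\mathcal H$, and $\mathcal N_{s^l}=\mathcal N_{s_1}\otimes\dots\otimes\mathcal N_{s_l}$.

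**Definition 1 (Assisted codes).** A $P$-assisted $(l,M)$-code consists of states $\rho_{m,x}\in\mathcal S(\mathcal H^{\otimes l})$ for $m\in[M]$, $x\in\mathbf X$, and a POVM $(D^y_m)_{m\in[M]}$ for each $y\in\mathbf Y$. Its error is

$$
\lambda=\max_{s^l}\frac1M\sum_{m,x,y}P(x,y)\operatorname{tr}\{(\mathbb 1-D_m^y)\,\mathcal N_{s^l}(\rho_{m,x})\}.
$$

Let $\lambda_l(R,r)$ be the least error for $M=\lceil2^{lR}\rceil$ and the source $P^{\otimes\lceil rl\rceil}$. Put $\lambda_l(R,\infty)=\inf_r\lambda_l(R,r)$. The lower and upper limits of $-\frac1l\log\lambda_l(R,r)$ are denoted by $\underline E(R,r)$ and $\overline E(R,r)$.

We write $E_{\rm random}(R)$ for the corresponding lower limit for random codes, that is, for unlimited common randomness. The random capacity at vanishing average error is $\overline C_{\rm random}$, as in [1].

**Definition 2 (Symmetrizability).** The AVQC $\mathfrak I$ is *symmetrizable* [2] if, for every $l$ and every finite family $(\rho_i)$ in $\mathcal S(\mathcal H^{\otimes l})$, there are $p_i\in\mathfrak P(\mathbf S^l)$ such that $\sum_{s^l}p_j(s^l)\mathcal N_{s^l}(\rho_i)$ is symmetric in $i$ and $j$.

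We call $\mathfrak I$ *classically symmetrizable* if

$$
\mathcal N_s(\rho)=\sum_{z\in\mathbf Z}\operatorname{tr}\{A_z\rho\}\,\sigma_{s,z}
$$

for a POVM $(A_z)$ and states $\sigma_{s,z}$, and there are $p_z\in\mathfrak P(\mathbf S)$ such that $\omega_{z,z'}:=\sum_sp_{z'}(s)\sigma_{s,z}$ is symmetric in $z$ and $z'$. In this case we set

$$
\Delta:=\sum_z\|A_z\|\le\min\{\dim\mathcal H,|\mathbf Z|\}.
$$

The second class is the one of [1, Theorem 2], and it is contained in the first. It includes every finite symmetrizable classical or classical-quantum channel.

**Definition 3 (Pair channel).** The AVQC $\mathfrak I_d$ has $\mathcal H=\mathbb C^d$ and $\mathbf S=[d]$. It measures its input in the standard basis and, on outcome $z$, outputs the unordered pair $\{z,s\}$ as a classical letter.

The pair channel is classically symmetrizable with $\Delta=d$. The example in [1] is $\mathfrak I_2$.

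**Definition 4 (Tags).** A *tag* for $P$ is a channel $q(u|x)$ into a finite set. Its *size* is $\sum_u\max_xq(u|x)$. Writing $P_{UY}(u,y)=\sum_xP(x,y)q(u|x)$, we set

$$
\Gamma(P,K):=\inf\{\beta(P_{UY}):\ q\text{ has size at most }K\},\qquad K\geq1 .
$$

A tag has size at most $K$ exactly when $q(u|x)\le K\nu(u)$ for some distribution $\nu$ and all $u,x$.

**Definition 5 (Source functions).** For a distribution $Q_{UX}$ with finite $U$, let

$$
\Phi(Q_{UX}):=\min_{Q_{Y|UX}}\big[D(Q_{UXY}\,\|\,Q_{U|X}P)+I_Q(U;Y)\big].
$$

For $b\ge0$ define

$$
\theta(b):=\inf_{Q_X}\ \sup_{Q_{U|X}:\,I_Q(U;X)\le b}\Phi(Q_{UX}).
$$

With $\psi(Q):=\min_V[D(V\|W|Q)+D(QV\|P_Y)]$, define

$$
\kappa:=\sup_{Q\ne P_X}\frac{\psi(Q)}{D(Q\|P_X)},\qquad
\eta:=\sup_{Q\ne P_X}\frac{D(QW\|P_Y)}{D(Q\|P_X)} .
$$

Finally, $\Theta_r(b):=r\,\theta(b/r)$ for $0<r<\infty$, and $\Theta_\infty(b):=\kappa b$.

The number $\eta$ is the strong data processing constant. It equals $\gamma^2$ for the binary source [19]. Choosing $V=W$ shows $\kappa\le\eta\le1$. Since $\psi(Q)=0$ only if $QW=P_Y$, we have $\kappa>0$ exactly when $I(X;Y)>0$.

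**Definition 6 (Random tests).** An $(l,N,\varepsilon)$-*test* for $\mathfrak I$ is a random pair $(\rho,T)$, consisting of a state on $\mathcal H^{\otimes l}$ and an output operator $0\le T\le\mathbb 1$, such that

$$
\mathbb E\,T\le\mathbb 1/N,\qquad \mathbb E\operatorname{tr}\{(\mathbb 1-T)\mathcal N_{s^l}(\rho)\}\le\varepsilon\quad\text{for all }s^l .
$$

A random code with $N$ messages and error $\varepsilon$ gives such a test: take the codeword and the decoding operator of a uniformly chosen message.

## 4 Main Results

The first two theorems hold at every block length and for every source, memoryless or not.

**Theorem 1 (Lower bound on the error).** Let $\mathfrak I$ be classically symmetrizable. Every $P$-assisted $(l,M)$-code with error $\lambda$ satisfies

$$
\lambda+\frac1M\ \ge\ \frac{\Gamma(P,\,1+\Delta^l/M)}{8+5\ln M}.
$$

**Theorem 2 (Codes from tags).** Let $\mathfrak I$ be any finite AVQC with an $(l,N,\varepsilon)$-test. If $M\ge3$, $K\ge1$ and $2KM\ln M\le N$, there is a $P$-assisted $(l,M)$-code with error

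$$
\lambda\le4\varepsilon+(100+30\,l\ln|\mathbf S|)\Big(\Gamma(P,K)+\frac1M\Big).
$$

**Theorem 3 (The best tag for a memoryless source).** Let $P$ be a source.

1. For all $n$ and $b\ge0$ we have $\Gamma(P^{\otimes n},2^{nb})\ge2^{-n\theta(b)}$. For $b>0$,
$$\lim_{n\to\infty}-\tfrac1n\log\Gamma(P^{\otimes n},2^{nb})=\theta(b).$$
On $(0,\infty)$ the function $\theta$ is continuous and nondecreasing, and $\theta(b)/b$ is nonincreasing.
2. We have $\theta(b)\le\kappa b$ and $\lim_{b\to0}\theta(b)/b=\kappa$. In particular, $\Gamma(P^{\otimes n},K)\ge K^{-\kappa}$ for all $n$ and $K\geq1$.
3. The binary source with correlation $\gamma$ has $\kappa=\gamma^2/(2-\gamma^2)$.
4. There are sources on $\{0,1\}^2$ with $\eta\ge1/5$ and arbitrarily small $\kappa$.

**Remark 1.** In view of the entropic description of reverse hypercontractivity [18], $\kappa$ is a reverse hypercontractivity constant of the source at exponent $1/2$. We use this connection only for the binary source.

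**Corollary 1 (The trade-off).** Let $R>0$ and $r\in(0,\infty]$.

1. If $\mathfrak I$ is classically symmetrizable and $\Theta_r(\log\Delta-R)<R<\log\Delta$, then
$$\overline E(R,r)\le\Theta_r(\log\Delta-R).$$
2. For every finite AVQC and every $b>0$,
$$\underline E(R,r)\ge\min\{R,\ \Theta_r(b),\ E_{\rm random}(R+b)\}.$$
3. For the pair channel $\mathfrak I_d$ and $\frac{\kappa}{1+\kappa}\log d<R<\log d-1$,
$$\Theta_r(\log d-1-R)\le\underline E(R,r)\le\overline E(R,r)\le\Theta_r(\log d-R).$$
The two outer terms differ by at most $\kappa$.

**Remark 2.** For $R=c\log d$ with $\frac{\kappa}{1+\kappa}<c<1$ and $\kappa>0$, the ratio of the outer terms in part 3 tends to one as $d\to\infty$, uniformly in $r$. So no bound that depends on the channel only through $\Delta$ can improve on part 1 to leading order. By Theorem 3.4, part 1 also shows that a large $\eta$ does not guarantee a large exponent.

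The next bound needs no assumption on the form of the channels, and it covers all rates.

**Theorem 4 (All symmetrizable AVQCs).** For every source $P$ and every $\alpha>\eta$ there is $c=c(P,\alpha)>0$ with the following property. If $\mathfrak I$ is finite and symmetrizable, then for all $l$, $n$ and $M\ge2$, every $P^{\otimes n}$-assisted $(l,M)$-code has error

$$
\lambda\ge\min\Big\{\frac18,\ c\Big(\frac{M}{|\mathbf S|^l}\Big)^{\alpha}\Big\}.
$$

Let $L(\lambda)$ be the least $l$ with $\lambda_l(R,\infty)\le\lambda$.

**Corollary 2 (Block length).** Let $\mathfrak I$ be finite and symmetrizable, and let $R,b>0$ satisfy $R+b<\overline C_{\rm random}$. There is $\kappa_0=\kappa_0(\mathfrak I,R,b)>0$ such that every source with $0<\kappa\le\kappa_0$ satisfies

$$
\frac1{\eta\,(\log|\mathbf S|-R)}\le\liminf_{\lambda\to0}\frac{L(\lambda)}{\log(1/\lambda)}\le\limsup_{\lambda\to0}\frac{L(\lambda)}{\log(1/\lambda)}\le\frac1{\kappa\,b}.
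$$

If $\mathfrak I$ is classically symmetrizable, the left side may be replaced by $1/(\kappa(\log\Delta-R))$.

**Remark 3.** For the binary source, both sides are of order $\gamma^{-2}$. For classically symmetrizable AVQCs and arbitrary sources, both sides are of order $1/\kappa$.

We do not determine the exact exponent of a fixed channel, and the upper bound in Corollary 1 is not proved below the critical rate. We also do not know whether $\kappa$ can replace $\eta$ in Theorem 4.

## 5 Proofs

### 5.1 The symmetrizing attack

The following lemma relates $\beta$ to the probability of confusing a genuine tag with an independent one.

**Lemma 1.** Let $\mu$ be a distribution on $\mathbf Z\times\mathbf Y$. Suppose that for every $\tau\in\mathfrak P(\mathbf Z)$,

$$
\sum_{y,z,z'}\min\{\mu(z,y)\tau(z'),\ \mu(z',y)\tau(z)\}\le\mathcal E. \tag{1}
$$

Then $\beta(\mu)\le8/M+\mathcal E\ln M$ for every $M\ge1$.

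*Proof.* A nonnegative matrix attains its norm at a nonnegative unit vector. Hence there is $\tau$ with

$$
\beta(\mu)=\sum_y\Big(\sum_z\sqrt{\mu(z,y)\tau(z)}\Big)^2 .
$$

Let $Z,Z'$ be independent with law $\tau$. For $y$ with $\mu(y)>0$, put

$$
\ell_y(z)=\frac{\mu(z,y)}{\mu(y)\tau(z)},\qquad F_y(t)=\Pr[\ell_y(Z)>t].
$$

Since $\mathbb E\,\ell_y(Z)\le1$, we have $F_y(t)\le\min\{1,1/t\}$. The left side of (1) equals $\sum_y\mu(y)e_y$, where

$$
e_y=\mathbb E\min\{\ell_y(Z),\ell_y(Z')\}=\int_0^\infty F_y(t)^2\,dt .
$$

Split the next integral at $1/M$ and $M$, and apply Cauchy–Schwarz to the middle part:

$$
\mathbb E\sqrt{\ell_y(Z)}=\int_0^\infty\frac{F_y(t)}{2\sqrt t}\,dt\le\frac2{\sqrt M}+\sqrt{\frac{e_y\ln M}{2}} .
$$

The square of the right side is at most $8/M+e_y\ln M$. Now use $\beta(\mu)=\sum_y\mu(y)\big(\mathbb E\sqrt{\ell_y(Z)}\big)^2$. ∎

*Proof of Theorem 1.* Here $z,z'$ range over $\mathbf Z^l$, and $A_z$, $p_z$ and $\omega_{z,z'}$ denote the corresponding products. Put $v(z|m,x)=\operatorname{tr}\{A_z\rho_{m,x}\}$. Then $v(z|m,x)\le\|A_z\|$ and $\sum_z\|A_z\|=\Delta^l$.

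Let the message $m$ be uniform, let $(X,Y)\sim P$, and let $Z\sim v(\cdot|m,X)$. Write $\mu$ for the law of $(Z,Y)$.

Fix any $\tau$. The jammer draws $Z'\sim\tau$ independently and then draws $s^l\sim p_{Z'}$. Given $(Z,Z',Y)=(z,z',y)$, the decoder outputs $k$ with probability

$$
d^y(k|z,z')=\operatorname{tr}\{D^y_k\,\omega_{z,z'}\},
$$

which is symmetric in $z$ and $z'$. The decoder errs with probability at most $\lambda$.

Let $\hat m(z,y)$ be a maximum a posteriori estimate of $m$ from $(Z,Y)$. Since $Z'$ is independent of $(m,Z,Y)$, this estimate also errs with probability at most $\lambda$. By the union bound,

$$
\sum_{y,z,z'}\mu(z,y)\tau(z')\big[1-d^y(\hat m(z,y)|z,z')\big]\le2\lambda .
$$

Add the same inequality with $z$ and $z'$ exchanged. Whenever $\hat m(z,y)\ne\hat m(z',y)$, the two brackets sum to at least one. These triples therefore contribute at most $4\lambda$ to the sum in (1).

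The remaining triples contribute at most

$$
\Pr[\hat m(Z,Y)=\hat m(Z',Y)]\le\lambda+\Pr[m=\hat m(Z',Y)]=\lambda+\frac1M ,
$$

because $m$ is independent of $(Z',Y)$. Lemma 1 gives

$$
\beta(\mu)\le\frac8M+\Big(5\lambda+\frac1M\Big)\ln M. \tag{2}
$$

It remains to extract a small tag from $Z$. Set

$$
q(z|x)=\frac1M\max_mv(z|m,x),\qquad q(\perp|x)=1-\sum_zq(z|x).
$$

This is a tag of size at most $1+\Delta^l/M$, and $P_{UY}(z,y)\le\mu(z,y)$. The success probability of $\hat m$ satisfies

$$
1-\lambda\le\sum_{z,y}\max_m\frac1M\sum_xP(x,y)v(z|m,x)\le\sum_{x,z}P_X(x)q(z|x).
$$

Hence $P_U(\perp)\le\lambda$. Adding a row to a matrix increases its squared norm by at most the squared length of that row. So $\beta(P_{UY})\le\beta(\mu)+\lambda$, and (2) completes the proof. ∎

### 5.2 Codes from tags

We use two tools. The Hayashi–Nagaoka inequality [20] states that for $0\le A\le\mathbb 1$ and $B\ge0$, with generalized inverses,

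$$
\mathbb 1-(A+B)^{-1/2}A(A+B)^{-1/2}\le2(\mathbb 1-A)+4B. \tag{3}
$$

Next, let $\zeta_1,\zeta_2,\dots$ be a finite adapted sequence in $[0,1]$, and let $\bar\zeta_i$ be the conditional mean of $\zeta_i$ given the past. Then

$$
\Pr\Big[\sum_i\zeta_i>2\sum_i\bar\zeta_i+t\Big]\le e^{-t}. \tag{4}
$$

Indeed, $e^\zeta\le1+2\zeta$ on $[0,1]$, so $\exp\sum_i(\zeta_i-2\bar\zeta_i)$ has mean at most one.

*Proof of Theorem 2.*

**Weights.** Put $\beta'=\Gamma(P,K)+1/M$. Choose a tag with $q(u|x)\le K\nu(u)$ and $\beta(P_{UY})<\beta'$, where $\nu$ is strictly positive.

The matrix $G=\sqrt{P_{UY}}\sqrt{P_{UY}}^{\,T}$ is nonnegative and has norm less than $\beta'$. With $\mathbf 1$ the all-ones vector, $\xi=\sum_{k\ge0}(G/\beta')^k\mathbf 1$ is therefore strictly positive and satisfies $G\xi\le\beta'\xi$ entrywise.

Define $w(u,y)=\sqrt{P_{UY}(u,y)}/\xi(u)$. For every $u'$,

$$
\sum_{u,y:\,P_{UY}(u,y)>0}P_{UY}(u,y)\frac{w(u',y)}{w(u,y)}=\frac{(G\xi)(u')}{\xi(u')}\le\beta'. \tag{5}
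$$

**The code.** Let $J=\lceil K\ln M\rceil$. Then $J\le2K\ln M$, so $MJ\le N$ and $J\le KM$. For every $(m,j)\in[M]\times[J]$, draw a label $u_{mj}\sim\nu$ and a copy $(\rho_{mj},T_{mj})$ of the test, all independently. We call the data with first index $m$ the *block* of $m$.

Given $m$ and $x$, the sender scans $j=1,\dots,J$ and accepts $j$ with probability $q(u_{mj}|x)/(K\nu(u_{mj}))$. She sends $\rho_{mj}$ for the first accepted $j$, and a fixed state if she accepts none. Let $\pi_m(j|x)$ be the probability that she selects $j$. Her codeword is the resulting mixed state.

Averaged over the labels, each trial succeeds with probability $1/K$. All trials therefore fail with probability at most $e^{-J/K}\le1/M$. Moreover,

$$
\mathbb E\sum_j\pi_m(j|x)1_{\{u_{mj}=u\}}\le q(u|x),\qquad
\mathbb E\big[\pi_m(j|x)1_{\{u_{mj}=u\}}\,\big|\,u_{mj'}\big]\le\frac{q(u|x)}K\quad(j'\ne j). \tag{6}
$$

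Given $y$, the receiver performs the square-root measurement of the operators $w(u_{mj},y)T_{mj}$, completed arbitrarily to a POVM. He outputs the first index of his result.

**The error for a fixed $s^l$.** Put $\omega_{mj}=\mathcal N_{s^l}(\rho_{mj})$ and $\bar\omega=\mathbb E\,\omega_{mj}$. Define

$$
a_m=1-\sum_{x,j}P_X(x)\pi_m(j|x)\operatorname{tr}\{T_{mj}\omega_{mj}\},\qquad
\Sigma=\sum_{m,j}\operatorname{tr}\{T_{mj}\bar\omega\}.
$$

Then $a_m\in[0,1]$, $\mathbb E a_m\le\varepsilon+1/M$ and $\mathbb E\Sigma\le MJ/N\le1$.

Consider the sum

$$
\sum_{x,y,j}P(x,y)\pi_m(j|x)\sum_{(m',j')\ne(m,j)}\frac{w(u_{m'j'},y)}{w(u_{mj},y)}\operatorname{tr}\{T_{m'j'}\omega_{mj}\}.
$$

Terms with $P(x,y)\pi_m(j|x)=0$ are omitted, and in all other terms the denominator is positive. Split the sum according to $m'<m$, $m'>m$ and $m'=m$. Truncate each part at $1$, and call the results $c_m^<$, $c_m^>$ and $c_m^=$.

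Apply (3) with $A=T_{mj}$. The error $e_m\le1$ of message $m$ then satisfies

$$
e_m\le2a_m+4(c_m^<+c_m^>+c_m^=). \tag{7}
$$

Condition on the blocks $m'<m$. The state $\omega_{mj}$ is independent of these blocks and of all labels. By (5) and the first part of (6), the conditional mean of $c_m^<$ is at most

$$
\beta'\sum_{m'<m}\sum_{j'}\operatorname{tr}\{T_{m'j'}\bar\omega\}\le\beta'\Sigma .
$$

The same bound holds for $c_m^>$ when the blocks are revealed in reverse order.

The variable $c_m^=$ depends only on block $m$. By (5) and the second part of (6), its mean is at most $J^2\beta'/(KN)\le\beta'$.

**All $s^l$ at once.** Put $t=\ln(6|\mathbf S|^l)$. For each $s^l$, apply (4) to $\Sigma$ and to the sums over $m$ of $a_m$, $c_m^<$, $c_m^>$ and $c_m^=$. With probability at least $1/6$, the following hold for every $s^l$:

$$
\Sigma\le2+t,\qquad\sum_ma_m\le2M\varepsilon+2+t,\qquad\sum_mc_m^=\le2M\beta'+t,
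$$

$$
\max\Big\{\sum_mc_m^<,\ \sum_mc_m^>\Big\}\le2M\beta'(2+t)+t .
$$

For such a realization, (7) gives

$$
\lambda\le4\varepsilon+(40+16t)\beta'+\frac{4+14t}M\le4\varepsilon+(44+30t)\beta'.
$$

Since $44+30\ln6<100$, the theorem follows. ∎

### 5.3 The single-letter formula

*Proof of Theorem 3.1.*

**Lower bound on $\Gamma$.** Let $q$ be a tag for $P^{\otimes n}$ of size at most $2^{nb}$. Take any distributions $\tilde P$ of $(U,Y^n)$ and $\chi$ of $Y^n$. Testing $\sqrt{P_{UY^n}}$ against the unit vectors $\sqrt{\tilde P_U}$ and $\sqrt\chi$ and applying Jensen's inequality gives

$$
-\log\beta(P_{UY^n})\le D(\tilde P\|P_{UY^n})+D(\tilde P\|\tilde P_U\otimes\chi). \tag{8}
$$

Fix $Q_X$. We construct $\tilde P$ by first drawing $X^n\sim Q_X^{\otimes n}$ and $U\sim q(\cdot|X^n)$. The size bound implies $I(U;X^n)\le nb$.

Put $U_i=(i,U,X^{i-1})$. Let $Q_{\hat U\hat X}$ be the law of $(U_i,X_i)$ for a uniformly random $i\in[n]$. Its $\hat X$-marginal is $Q_X$, and the chain rule gives $I(\hat U;\hat X)=\frac1nI(U;X^n)\le b$.

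Let $V=Q_{\hat Y|\hat U\hat X}$ attain $\Phi(Q_{\hat U\hat X})$. Draw $Y_i\sim V(\cdot|U_i,X_i)$, independently given $(U,X^n)$. This defines $\tilde P$. By data processing,

$$
D(\tilde P\|P_{UY^n})\le nD(Q_X\|P_X)+nD(V\|W|Q_{\hat U\hat X})=nD(Q_{\hat U\hat X\hat Y}\|Q_{\hat U|\hat X}P).
$$

Choose $\chi=Q_{\hat Y}^{\otimes n}$. The second term of (8) is then $nH(\hat Y)-H(Y^n|U)$. Since $Y^{i-1}$ is generated from $(U,X^{i-1})$ with fresh randomness,

$$
H(Y^n|U)\ge\sum_iH(Y_i|U,X^{i-1},Y^{i-1})=\sum_iH(Y_i|U,X^{i-1})=nH(\hat Y|\hat U).
$$

So the right side of (8) is at most $n\Phi(Q_{\hat U\hat X})$. As $Q_X$ was arbitrary, $\beta(P_{UY^n})\ge2^{-n\theta(b)}$.

**Upper bound on $\Gamma$.** The choice $Q_X=P_X$, $Q_{Y|UX}=W$ shows $\theta(b)\le b<\infty$.

For a fixed alphabet of $U$, the objective defining $\Phi$ is continuous on the compact set of laws $Q_{UXY}$ with $Q_{XY}\ll P$. Hence $\Phi$ is lower semicontinuous.

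Fix $\delta>0$. Every $Q_X$ has a test channel with $I(U;X)\le b$ and $\Phi>\theta(b)-\delta$. Throughout a neighbourhood of the resulting joint law we have $I(U;X)<b+\delta$ and $\Phi>\theta(b)-\delta$. By compactness, finitely many test channels suffice for all $Q_X$. After rounding, for large $n$ every $n$-type $Q_X$ therefore extends to a joint $n$-type $Q_{UX}$ that satisfies these two inequalities, on one fixed alphabet. Choose one extension for each $Q_X$.

Given $x^n$ of type $Q_X$, let the tag be $(Q_X,u^n)$, where $u^n$ is uniform among the sequences having the chosen joint type with $x^n$. Its size is at most $2^{n(b+\delta)+O(\log n)}$.

Decompose the joint law of the tag and $Y^n$ according to the joint type $Q_{UXY}$. Write $\mathcal T_U,\mathcal T_Y,\mathcal T_{UY}$ for the marginal type classes. By permutation symmetry, each summand is uniform on $\{Q_X\}\times\mathcal T_{UY}$. Its total mass $h$ is at most $2^{-nD(Q_{UXY}\|Q_{U|X}P)}$.

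The square root of this summand is $\sqrt{h/|\mathcal T_{UY}|}$ times a $0$–$1$ matrix with row sums $|\mathcal T_{UY}|/|\mathcal T_U|$ and column sums $|\mathcal T_{UY}|/|\mathcal T_Y|$. The squared norm of such a matrix is at most the product of these two sums. So the summand has

$$
\beta\le\frac{h\,|\mathcal T_{UY}|}{|\mathcal T_U||\mathcal T_Y|}\le2^{-n\Phi(Q_{UX})+O(\log n)}.
$$

There are polynomially many summands, and $\sqrt\beta$ is subadditive. Thus for large $n$,

$$
\Gamma(P^{\otimes n},2^{n(b+2\delta)})\le2^{-n(\theta(b)-2\delta)} .
$$

Samples that a tag ignores do not change $\beta$. Apply the construction to the first $\lfloor nb/(b+2\delta)\rfloor$ samples and let $\delta\to0$. This proves the limit formula.

Ignoring samples also gives $\theta(b)\ge(b/b')\theta(b')$ for $0<b<b'$. Since $\theta$ is nondecreasing by definition, it is continuous on $(0,\infty)$. ∎

*Proof of Theorem 3.2.* In the definition of $\theta$, take $Q_X=P_X$. For each $u$, let $Q_{Y|U=u,X}$ attain $\psi(Q_{X|U=u})$. Since $I(U;Y)\le\sum_uQ(u)D(Q_{Y|U=u}\|P_Y)$,

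$$
\Phi(Q_{UX})\le\sum_uQ(u)\,\psi(Q_{X|U=u})\le\kappa\,I(U;X).
$$

Thus $\theta(b)\le\kappa b$, and part 1 gives $\Gamma(P^{\otimes n},K)\ge K^{-\kappa}$.

For the reverse inequality, fix $Q\ne P_X$ and $k$-types $Q_k\to Q$. Let $\mathcal A\subset\mathbf X^k$ be the type class of $Q_k$, and put

$$
g=P_X^{\otimes k}(\mathcal A),\qquad F=\sum_{y^k}\sqrt{P_{Y^k|\mathcal A}(y^k)\,P_Y^{\otimes k}(y^k)}>0 .
$$

The part of $P_{Y^k|\mathcal A}$ with conditional type $V$ has mass at most $2^{-kD(V\|W|Q_k)}$. It is supported on a type class whose probability under $P_Y^{\otimes k}$ is at most $2^{-kD(Q_kV\|P_Y)}$. Like $\Phi$, the function $\psi$ is lower semicontinuous. Cauchy–Schwarz therefore gives

$$
F^2\le2^{-k\psi(Q)+o(k)},\qquad g=2^{-kD(Q\|P_X)+o(k)}. \tag{9}
$$

Now take $t$ groups of $k$ samples each. If at least $tg/2$ groups lie in $\mathcal A$, let the tag $U\in[t]$ point to a uniformly chosen one of them. Otherwise let $U$ be uniform on $[t]$. This tag has size at most $2/g$.

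By symmetry, the matrix $\sqrt{P_{UY^{kt}}}\sqrt{P_{UY^{kt}}}^{\,T}$ has diagonal entries $1/t$ and off-diagonal entries $B_t/t$. Here $B_t$ is the Bhattacharyya coefficient $\sum\sqrt{pp'}$ of the laws $p,p'$ of $Y^{kt}$ given $U=1$ and given $U=2$. Hence $\beta\le1/t+B_t$.

Discarding all but the first two groups can only increase this coefficient. By the law of large numbers, the two marginal laws converge as $t\to\infty$ to $P_{Y^k|\mathcal A}\otimes P_Y^{\otimes k}$ and $P_Y^{\otimes k}\otimes P_{Y^k|\mathcal A}$. Their coefficient is $F^2$. For large $t$ we obtain $\beta\le2F^2$.

Sizes and values of $\beta$ multiply under independent repetition. With $b_0=\log(2/g)/(kt)$, part 1 now gives

$$
\frac{\theta(b_0)}{b_0}\ge\frac{-\log(2F^2)}{\log(2/g)} .
$$

Let $k\to\infty$, use (9), and take the supremum over $Q$. This yields $\sup_b\theta(b)/b\ge\kappa$. The supremum is the limit at zero, by monotonicity. ∎

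*Proof of Theorem 3.3.* For the binary source, Borell's reverse hypercontractive inequality [17] states that every $f\ge0$ on $\{\pm1\}^k$ satisfies

$$
\big\|\mathbb E[f(X^k)|Y^k]\big\|_{1/2}\ge\|f(X^k)\|_p,\qquad p=1-\gamma^2/2 ,
$$

where $\|Z\|_p=(\mathbb EZ^p)^{1/p}$. With $f=1_{\mathcal A}/g$ it reads $F^2\ge g^{1/p-1}$. By (9), $\kappa\le1/p-1=\gamma^2/(2-\gamma^2)$.

For the lower bound we use natural logarithms. Let $Q$ have mean $\epsilon$. Apply $D(\mu\|\nu)\ge\mathbb E_\mu f-\ln\mathbb E_\nu e^f$ to the two terms of $\psi$, with $f(y)=-ty$ and $f(y)=ty$ respectively. The linear terms cancel, and

$$
\psi(Q)\ge-2\ln\cosh t-\mathbb E_Q\ln(1-\gamma X\tanh t)=\gamma\epsilon t-\frac{2-\gamma^2}2t^2+O(|t|^3).
$$

Choose $t=\gamma\epsilon/(2-\gamma^2)$, divide by $D(Q\|P_X)=\epsilon^2/2+O(\epsilon^4)$, and let $\epsilon\to0$. ∎

*Proof of Theorem 3.4.* We again use natural logarithms. Take $P_X(1)=\delta$, $W(1|1)=1/2$ and $W(1|0)=\sqrt\delta$. The point mass at $x=1$ shows $\eta\ge1/4-o(1)$ as $\delta\to0$.

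Write $a=Q(1)$.

- If $a\ge\delta^{3/4}$, choose $V(\cdot|x)=P_Y$. Then $\psi(Q)\le a\ln2+O(\delta^{3/2})=O(a)$, while $D(Q\|P_X)\ge a(\frac14\ln\frac1\delta-1)$.
- If $a<\delta^{3/4}$, choose $V=W$ and bound the divergence by the $\chi^2$-divergence. Then $\psi(Q)=O((a-\delta)^2/\sqrt\delta)$, while $D(Q\|P_X)\ge(a-\delta)^2/(2\delta^{3/4})$.

Hence $\kappa=O(1/\ln(1/\delta))$. ∎

### 5.4 The trade-off

*Proof of Corollary 1.* Let $M=\lceil2^{lR}\rceil$.

For part 1, note that $1+\Delta^l/M\le2^{l(\log\Delta-R)+1}$. Theorems 1 and 3 give

$$
\lambda_l(R,r)+2^{-lR}\ge2^{-l\Theta_r(\log\Delta-R)-o(l)}.
$$

For $r=\infty$ this uses the bound $\Gamma\ge K^{-\kappa}$, which is uniform in the number of samples. By assumption, the term $2^{-lR}$ is negligible against the right side.

For part 2, first let $r<\infty$ and fix $0<\delta<b$. Apply Theorem 2 with $K=2^{l(b-\delta)}$ and the test obtained from a nearly optimal random code with $N=\lceil2^{l(R+b)}\rceil$ messages. The condition $2KM\ln M\le N$ holds for large $l$. Use Theorem 3.1 and let $\delta\to0$. The case $r=\infty$ follows because $\Theta_r(b)\to\kappa b$.

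For part 3, choose $z^l\in[d]^l$ uniformly and let $\rho=|z^l\rangle\langle z^l|$. Let $T$ project onto the outputs whose $i$-th pair contains $z_i$ for every $i$. This is an $(l,(d/2)^l,0)$-test. The argument for part 2 gives

$$
\underline E(R,r)\ge\min\{R,\Theta_r(\log d-1-R)\}.
$$

The assumption on $R$ implies $\Theta_r(\log d-R)\le\kappa(\log d-R)<R$. So the minimum is the second term, and part 1 applies as well. Finally, for $b>1$,

$$
\Theta_r(b-1)\ge(1-1/b)\,\Theta_r(b)\ge\Theta_r(b)-\kappa .
$$

This proves the last assertion, and also the claim about the ratio in Remark 2. ∎

### 5.5 General symmetrizable channels

We use the following theorem of Ahlswede and Gács [19]. For every $\alpha>\eta$ there is $p>1$ with $\alpha p\ge1$ such that, for all $n$ and all $G\ge0$,

$$
\big\|\mathbb E[G(Y^n)|X^n]\big\|_p\le\|G(Y^n)\|_{\alpha p}. \tag{10}
$$

*Proof of Theorem 4.* Write $X,Y,s$ for $X^n,Y^n,s^l$. Symmetrizability, applied to the finite family $(\rho_{m,x})$, provides distributions $\pi(s|m,x)$ such that

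$$
\omega(m,x;m',x'):=\sum_s\pi(s|m',x')\,\mathcal N_s(\rho_{m,x})
$$

is symmetric in its two pairs of arguments. Define

$$
G_s(y)=1-\frac1M\sum_{m,x}P^{\otimes n}(x|y)\operatorname{tr}\{D^y_m\,\mathcal N_s(\rho_{m,x})\}\in[0,1].
$$

Then $\mathbb E\,G_s(Y)\le\lambda$ for every $s$.

Consider an auxiliary experiment in which $X,X'$ are conditionally independent copies given $Y$, and $m,m'$ are independent uniform messages. Measure $\omega(m,X;m',X')$ with $(D_k^Y)_k$. By symmetry, the outcome equals $m$ and $m'$ with the same probability. It can equal both only if $m=m'$. So it differs from $m$ with probability at least $\frac12(1-\frac1M)\ge\frac14$. With $\bar\pi(s|x)=\frac1M\sum_m\pi(s|m,x)$, this says

$$
\sum_s\mathbb E[\bar\pi(s|X)\,G_s(Y)]\ge\tfrac14. \tag{11}
$$

Put $q_s(x)=\frac1M\max_m\pi(s|m,x)$, so that $q_s(x)\le\min\{\bar\pi(s|x),1/M\}$. Fix $(m_0,x_0)$ and let the jammer draw $s$ from $\pi(\cdot|m_0,x_0)$. By symmetry, the codeword $\rho_{m,x}$ then produces the output $\sum_s\pi(s|m,x)\mathcal N_s(\rho_{m_0,x_0})$. Hence

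$$
1-\lambda\le\mathbb E\sum_s\frac1M\sum_m\pi(s|m,X)\operatorname{tr}\{D_m^Y\mathcal N_s(\rho_{m_0,x_0})\}\le\sum_s\mathbb E\,q_s(X).
$$

Replacing $\bar\pi$ by $q_s$ in (11) therefore loses at most $\lambda$.

Let $p'$ be the exponent conjugate to $p$. Hölder's inequality and (10) give

$$
\tfrac14-\lambda\le\sum_s\|q_s(X)\|_{p'}\|G_s(Y)\|_{\alpha p}
\le\lambda^{1/(\alpha p)}M^{-1/p}\sum_s\big(\mathbb E\,q_s(X)\big)^{1/p'}
\le\lambda^{1/(\alpha p)}\Big(\frac{|\mathbf S|^l}M\Big)^{1/p}.
$$

The last step uses $\sum_s\mathbb E\,q_s(X)\le1$. If $\lambda\le1/8$, the claim follows with $c=8^{-\alpha p}$. ∎

*Proof of Corollary 2.* We first recall why $E_{\rm random}(R+b)>0$. Choose a random code of some length $l_0$, with $N_0$ messages and error at most $\epsilon>0$, such that

$$
(1-3\epsilon)\log N_0-1>l_0(R+b).
$$

A shared random permutation of the messages makes the error at most $\epsilon$ for each message. Use this code independently $k$ times, with an outer code of minimum distance greater than $3\epsilon k$. By Gilbert's bound, the outer code can have at least $2^{-k}N_0^{(1-3\epsilon)k}$ words. For a fixed jamming sequence the block errors are independent, so Hoeffding's inequality bounds the total error by $e^{-\epsilon^2k/2}$. Other block lengths are handled by padding.

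Choose $\kappa_0>0$ with

$$
\kappa_0b\le\min\{R,E_{\rm random}(R+b)\},\qquad\kappa_0\log\dim\mathcal H<R .
$$

Corollary 1.2 gives $\underline E(R,\infty)\ge\kappa b>0$. Since the error decays exponentially, Theorem 4 forces $R<\log|\mathbf S|$, and it then gives $\overline E(R,\infty)\le\eta(\log|\mathbf S|-R)$.

In the classically symmetrizable case, Theorems 1 and 3.2 likewise force $R<\log\Delta$. Corollary 1.1 then gives $\overline E(R,\infty)\le\kappa(\log\Delta-R)$.

Finally, $\lambda_l(R,\infty)>0$ for every $l$ by Theorem 4, so $L(\lambda)\to\infty$ as $\lambda\to0$. All limit points of $L(\lambda)/\log(1/\lambda)$ therefore lie between $1/\overline E(R,\infty)$ and $1/\underline E(R,\infty)$. ∎

The same last step, applied to Corollary 1.3 with $\kappa=\gamma^2/(2-\gamma^2)$, gives the estimate displayed in the introduction.
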